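\documentclass[aps,preprint,amsmath,amssymb]{revtex4-2}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Critical diffusion excludes a sublinear level number variance\\
in the orthogonal Anderson model with Gaussian disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kravtsov, Lerner, Altshuler and Aronov predicted that the level number
variance at a mobility edge grows as $N^\gamma$, $\gamma=1-(\nu d)^{-1}$. We
do not prove this law at full strength: we show that it contradicts
assumptions from which it was derived. For real hopping and Gaussian site
energies, if the two-level statistics has a thermodynamic limit and the
averaged diffusion propagator is concentrated within the critical length
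$L_\omega\propto\omega^{-1/d}$, then the variance is not $o(N)$. The proof uses
integration by parts and no diagrams. For real or complex hopping, if the limit
exists, level correlations decay and the local level width vanishes, we also
express the spectral fluctuations exactly through the entropy of the local
density of states. Under a scaling hypothesis for this entropy, the variance
has the slope $1-D_1/d$, and $N^\gamma$ can be its leading term only if the
information dimension $D_1$ equals $d$.
\end{abstract}
\maketitle

Since the work of Wigner and Dyson, the rigidity of a random spectrum has been
measured by the variance $\sigma^2(N)$ of the number of levels in a window that
holds $N$ levels on average. For a particle in a random potential, this
variance is logarithmic in a metal and equal to $N$ in an insulator. The
mobility edge, which separates the two phases in $d>2$ dimensions, is expected
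to have a law of its own.

The earliest estimate of that law \cite{AZKS} was linear,
$\sigma^2\simeq\chi N$ with $0<\chi<1$. Kravtsov, Lerner, Altshuler and Aronov
\cite{KLAA} rejected it on the strength of a sum rule. From a diagrammatic
expansion and the scaling of the diffusion propagator they obtained
\begin{equation}
\sigma^2(N)\simeq{\rm const}\cdot N^\gamma,\qquad
\gamma=1-\frac1{\nu d},
\label{old}
\end{equation}
where $\nu$ is the exponent of the correlation length. The shortest derivation
of the exponent $\gamma$ known to us is the semiclassical one of
Ref.~\cite{AKL}. It was soon recognized, however, also by authors of
Ref.~\cite{KLAA}, that the sum rule need not survive the thermodynamic limit
and that a linear term should be restored \cite{AM,KL,K96}.

Chalker, Kravtsov and Lerner \cite{CKL} traced this term to multifractality by
an approximate factorization of averages. They also argued that a hypothetical
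system with critical diffusion but without multifractality would have $\chi=0$.
Later, Bogomolny and Giraud \cite{BG} conjectured that $\chi=1-D_1/d$, where
$D_1$ is the information dimension of the critical states. Numerical work in
$d=3,4,5$ supports their conjecture \cite{JHKAV}.

We therefore do not offer a simpler proof of Eq.~(\ref{old}) at full strength.
We prove instead that it is incompatible with two premises of
Ref.~\cite{KLAA}: (A) the two-level statistics has a thermodynamic limit, and
(B) in a time $1/\omega$ a particle explores at most about $g/\nu_0\omega$
sites, where $\nu_0$ is the density of states and $g$ is a constant. Both are
stated precisely below. \emph{For real hopping and independent Gaussian site
energies, (A) and (B) imply}
\begin{equation}
\limsup_{N\to\infty}\frac{\sigma^2(N)}{N}\ \ge\ \frac{c}{(1+g)^4},
\label{main}
\end{equation}
\emph{where $c>0$ depends only on $\nu_0$ and the disorder strength.} That
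Eq.~(\ref{old}) misses a linear term is the finding of
Refs.~\cite{AM,KL,K96,CKL}. What we add is a proof, which needs no expansion,
no factorization and no assumption of multifractality. We then derive an exact
identity, Eq.~(\ref{id}), which under further hypotheses (C) and (D) gives the
slope $1-D_1/d$ and shows what remains of Eq.~(\ref{old}).

The model is $H=H_0+V$ on a torus of $n=L^d$ sites. Here $H_0$ is a nonrandom
Hermitian matrix, and $V$ is diagonal with independent entries $V_x$ whose
density $p$ is Gaussian, of mean zero and fixed variance $W^2>0$. We write
$\av{\cdots}$ for the disorder average, $\av{\cdots}_x$ for the average over
$V_x$ alone, $\avv{f_x}=n^{-1}\sum_x\av{f_x}$, and
$\partial_x=\partial/\partial V_x$. The sign $\simeq$ means that the ratio
tends to one. Fix an energy $\varepsilon_0$ and a constant $\nu_0>0$, put
$\Delta=(\nu_0n)^{-1}$, and rescale the eigenvalues to
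$s_j=(\varepsilon_j-\varepsilon_0)/\Delta$. Unless stated otherwise,
\begin{equation}
G=(H-z)^{-1},\qquad z=\varepsilon_0+i\eta,\qquad \eta=y\Delta,\qquad
b_x=\im G_{xx}.
\end{equation}
As in Ref.~\cite{KLAA}, the limit $L\to\infty$ is taken first, with $y$ or $N$
fixed. The two premises read as follows.

(A) There is an even positive measure $K$, with
$\int(1+t^2)^{-1}K(dt)<\infty$, such that for every real $f(s)=O(s^{-2})$ of
bounded variation
\begin{equation}
\Bigl\langle\sum_jf(s_j)\Bigr\rangle\to\int f\,ds,\qquad
\Var\sum_jf(s_j)\to\frac1{2\pi}\int|\hat f(t)|^2K(dt),
\end{equation}
where $\hat f(t)=\int e^{-ist}f(s)\,ds$.

(B) There is $g<\infty$ such that, for every sufficiently large $y$, balls
$B_x$ centered at the sites $x$ and containing at most $m=g/\nu_0\eta$ sites
can be chosen with
\begin{equation}
\limsup_{L\to\infty}\ \frac{\eta}{\pi\nu_0}\,
\avv{\textstyle\sum_{r\notin B_x}|G_{xr}|^2}\le\displaystyle\frac18 .
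\label{B}
\end{equation}

In (A), $K$ is the form factor, that is, the Fourier transform of the limiting
two-level correlation function. In (B), $(\eta/\pi\nu_0)\av{|G_{xr}|^2}$ is the
diffusion propagator at frequency $2i\eta$, normalized to total weight one in
the limit. By Chebyshev's inequality, (B) holds whenever the mean square
displacement is $O(L_\eta^2)$ with $L_\eta=(\nu_0\eta)^{-1/d}$. This is the
scaling assumed in Eqs.~(13) and (14) of Ref.~\cite{KLAA}.

Let $\rho_x=b_x/\pi\nu_0$ be the normalized local density of states. Its
spatial mean is $\rho=\pi^{-1}\sum_jy/(s_j^2+y^2)$. By (A), the limiting
variances of the level number and of $\rho$ are
\begin{equation}
\sigma^2(N)=\frac1\pi\int\frac{1-\cos Nt}{t^2}K(dt),\qquad
v(y)=\frac1{2\pi}\int e^{-2y|t|}K(dt).
\label{var}
\end{equation}
The sum rule invoked in Ref.~\cite{KLAA} says that $\sum_jf(s_j)$ does not
fluctuate for $f\equiv1$. This $f$ is not admissible in (A), and the rule does
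not force the density of $K$ to vanish near $t=0$. For example, $H_0=0$ obeys
the sum rule at every $L$ and gives $K(dt)=dt$.

The microscopic input consists of standard resolvent identities. Let $G^{(x)}$
be the resolvent of the sample with the site $x$ removed, extended by zero. The
Schur complement formula gives
\begin{equation}
G_{xx}=\frac1{V_x-\Sigma_x},\qquad
G_{rr}=G^{(x)}_{rr}+\frac{G_{rx}G_{xr}}{G_{xx}},
\label{schur}
\end{equation}
where $G^{(x)}$, $\Sigma_x$ and $G_{rx}/G_{xx}$ do not depend on $V_x$. The
self-energy has the form $\Sigma_x=z-(H_0)_{xx}+\sum_k|c_k|^2/(e_k-z)$ with
real $e_k$. Write $\Sigma_x=a_x+i\Gamma_x$ and $\Sigma'_x=d\Sigma_x/dz$. From
these formulas and $\im G=\eta GG^\dagger$,
\begin{equation}
|\Sigma_x'|\le\frac{\Gamma_x}{\eta},\qquad
\int b_x\,dV_x=\pi,\qquad
\sum_r|G_{xr}|^2=\sum_r|G_{rx}|^2=\frac{b_x}{\eta}.
\label{ward}
\end{equation}

We now prove Eq.~(\ref{main}). Let $H_0$ be real, so that $G_{xr}=G_{rx}$, and
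define
\begin{equation}
\zeta_x=\frac{\eta\,(G^2)_{xx}}{b_x},\qquad
J=\frac{\avv{b_x|\zeta_x|^2}}{\pi\nu_0}.
\end{equation}
The Cauchy--Schwarz inequality and Eq.~(\ref{ward}) give
$\eta|(G^2)_{xr}|\le\sqrt{b_xb_r}$, and in particular $|\zeta_x|\le1$. We show
first that (B) keeps $J$ away from zero, and then that $J$ bounds the variance
from below. In this proof the constants $C$ and $c_1$ depend only on $W$ and
$\nu_0$.

Applying (A) to a Lorentzian and to its square, we find
\begin{equation}
\avv{b_x}\to\pi\nu_0,\qquad
\avv{\textstyle\sum_r|(G^2)_{xr}|^2}\simeq
\displaystyle\frac{\pi\nu_0}{2\eta^3}.
\label{mean}
\end{equation}
Consider $Z=\avv{\sum_{r\in B_x}G_{xr}^*(G^2)_{xr}}$. If the sum ran over all
$r$, its imaginary part would be
$\im(G^2G^\dagger)_{xx}=\eta\sum_r|(G^2)_{xr}|^2$, with average
$\simeq\pi\nu_0/2\eta^2$. By Cauchy--Schwarz and Eqs.~(\ref{B}) and
(\ref{mean}), the terms with $r\notin B_x$ contribute at most
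$[1+o(1)]\pi\nu_0/4\eta^2$ in modulus. Hence
\begin{equation}
|Z|\ge[1-o(1)]\,\frac{\pi\nu_0}{4\eta^2}.
\label{Zlow}
\end{equation}

For an upper bound, introduce the phase $\theta=G_{xr}^*/G_{xr}$. As a function
of $V_r$, $G_{xr}$ is a constant multiple of $G_{rr}$. It therefore vanishes
either nowhere or identically, and in the latter case we set $\theta=0$. From
$\partial_rG_{xx'}=-G_{xr}G_{rx'}$ we obtain $\partial_r\theta=2ib_r\theta$ and
$\partial_r(G^2)_{xx}=-2G_{xr}(G^2)_{xr}$. Integration by parts in $V_r$ then
gives
\begin{equation}
-2\av{G_{xr}^*(G^2)_{xr}}=\av{\theta\,\partial_r(G^2)_{xx}}
=\av{\theta\,(G^2)_{xx}\,(W^{-2}V_r-2ib_r)}.
\end{equation}
With $Y_x=\sum_{r\in B_x}(W^{-2}|V_r|+2b_r)$, it follows that
\begin{equation}
2\eta|Z|\le\avv{b_x|\zeta_x|Y_x}\le(\pi\nu_0J)^{1/2}\avv{b_xY_x^2}^{1/2}.
\label{Zup}
\end{equation}

The last factor is controlled by single-site averaging \cite{Weg}, combined
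with a rank-one comparison in the manner of Ref.~\cite{CGK}. Fix $x$ and put
$T=\sum_{r\in B_x}b_r$. By Eqs.~(\ref{schur}) and (\ref{ward}), replacing $G$
by $G^{(r)}$ changes $T$ by at most $b_r/(\eta|G_{rr}|)\le1/\eta$. So for each
$r$ there is a quantity independent of $V_r$ that lies between $T$ and
$T+2/\eta$. Since $\av{b_r}_r\le\pi p(0)$,
\begin{equation}
\av{b_rT^k}\le\pi p(0)\av{(T+2/\eta)^k},\qquad k=0,1,2.
\end{equation}
Let $M=m+1/\eta$. Summing over $r\in B_x$ for $k=0$ and then for $k=1$ gives
$\av T\le CM$ and $\av{T^2}\le CM^2$. The case $k=2$ now gives
$\av{b_xT^2}\le CM^2$. Moreover $\av{b_xV_r^2}\le C$ for all $r$, including
$r=x$, because $p(V)$ and $V^2p(V)$ are bounded. Thus
$\avv{b_xY_x^2}\le CM^2$, where $M=(1+g/\nu_0)/\eta$. The powers of $\eta$ in
Eqs.~(\ref{Zlow}) and (\ref{Zup}) cancel, and we conclude that
\begin{equation}
\liminf_{L\to\infty}J\ge J_0\equiv c_1(1+g)^{-2}>0
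\label{J}
\end{equation}
for all sufficiently large $y$.

The second step is an inequality of the Cram\'er--Rao type. Put
$X=\sum_x(W^{-2}V_x-\partial_x)\zeta_x^*$. Integration by parts shows that
\begin{equation}
\av{FX}=\sum_x\av{\zeta_x^*\,\partial_xF},\qquad \av X=0,
\label{ibp}
\end{equation}
for smooth $F$ of polynomial growth together with its derivatives. All the
functions involved are of this kind, since $1/b_x\le\|H-z\|^2/\eta$. Take
$F=X^*$, for which
$\partial_xF=W^{-2}\zeta_x+\sum_r(W^{-2}V_r-\partial_r)\partial_x\zeta_r$, and
integrate by parts again. The result is the usual formula for the norm of a
Gaussian divergence \cite{Nua},
\begin{equation}
\av{|X|^2}=W^{-2}\sum_x\av{|\zeta_x|^2}
+\sum_{x,r}\av{(\partial_r\zeta_x^*)(\partial_x\zeta_r)}.
\label{iso}
\end{equation}
The matrix $\im G$ is real and positive, so $|\im G_{xr}|\le\sqrt{b_xb_r}$.
Therefore
\begin{equation}
|\partial_r\zeta_x|
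=\frac{\bigl|-2\eta\,G_{xr}(G^2)_{xr}+\zeta_x\im[(G_{xr})^2]\bigr|}{b_x}
\le4|G_{xr}|\sqrt{\frac{b_r}{b_x}}.
\end{equation}
The ratio $b_r/b_x$ may fluctuate strongly at a mobility edge, but it cancels
in the product that enters Eq.~(\ref{iso}). Using Eqs.~(\ref{ward}) and
(\ref{mean}), we are left with
\begin{equation}
\av{|X|^2}\le\frac n{W^2}+\frac{16n}{\eta}\avv{b_x}
\simeq\frac{16\pi}{\Delta\eta}.
\label{noise}
\end{equation}

Now choose $F=(\Delta/\pi)\Tr(G-\tilde G)$, where $\tilde G$ is the resolvent
at $\varepsilon_0+ik\eta$ with a fixed $k>\max(1,1/J_0)$. The subtraction makes
the real and imaginary parts of $F$ admissible in (A). Each has
$|\hat f|=e^{-y|t|}-e^{-ky|t|}$, so that
$\lim\av{|F-\av F|^2}\le2v(y)$. On the other hand,
$\partial_x\Tr G=-(G^2)_{xx}$ and
$|(\tilde G^2)_{xx}|\le\im\tilde G_{xx}/k\eta$. Equation~(\ref{ibp}) thus gives
\begin{equation}
|\av{(F-\av F)X}|\ge\eta^{-1}\,[J-1/k-o(1)].
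\end{equation}
Apply Cauchy--Schwarz with Eqs.~(\ref{J}) and (\ref{noise}), let $L\to\infty$,
and then let $k\to\infty$. For all sufficiently large $y$ this yields
\begin{equation}
v(y)\ge\frac{J_0^2}{32\pi y}.
\label{vlow}
\end{equation}

It remains to pass to a sharp window. Suppose that $\sigma^2(N)\le hN$ for all
large $N$. Since $1-\cos Nt\ge(Nt)^2/4$ for $|t|\le1/N$, Eq.~(\ref{var})
implies $K([-t,t])\le4\pi ht$ for all small $t$. Inserting this into
$v(y)=(y/\pi)\int_0^\infty e^{-2yt}K([-t,t])\,dt$ gives
$\limsup_{y\to\infty}yv(y)\le h$. Hence $h\ge J_0^2/32\pi$, and
Eq.~(\ref{main}) is proved.

We turn to the value of the slope. From here on $H_0$ may be complex, and (B)
is replaced by the following assumption.

(C) $K(\{0\})=0$, and $\Gamma_x(\varepsilon_0+i\Delta)\to0$ in probability as
$L\to\infty$, the site $x$ being chosen uniformly at random.

The first condition is equivalent to $\sigma^2(N)=o(N^2)$. The second says that
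the local level width, which is Anderson's measure of delocalization
\cite{And}, vanishes at $\varepsilon_0$, as is expected at a continuous
transition. Let $S(y)=\avv{\rho_x\ln\rho_x}$. \emph{Under (A) and (C), for
every $y\ge1$,}
\begin{equation}
\lim_{L\to\infty}[S(1)-S(y)]=2\pi\int_1^yv(y')\,dy'.
\label{id}
\end{equation}

In the proof, a random variable is called $o(1)$ if it is bounded uniformly in
$L$ and tends to zero in probability, with $x$ random as in (C). A superscript
$0$ marks values at $\varepsilon_0+i\Delta$. Let
$z=\varepsilon_0+(s+iy)\Delta$, with $s$ and $y\ge1$ in a bounded range, on
which the constants may now depend. Integrating the first bound in
Eq.~(\ref{ward}) along a straight segment gives
\begin{equation}
|\ln(\Gamma_x/\Gamma_x^0)|\le C,\qquad|\Sigma_x-\Sigma_x^0|\le C\Gamma_x^0.
\label{slow}
\end{equation}
Define the bounded weights $w_x=p(a_x^0)/\nu_0$ and $w=n^{-1}\sum_xw_x$, which
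do not depend on $y$.

We take $s=0$ and average over a single site energy, writing
$V_x=a_x+\Gamma_xu$. Equation~(\ref{schur}) implies
$\Tr G=\Tr G^{(x)}+\Sigma_x'G_{xx}$. Consequently $\rho$ is the sum of a term
independent of $V_x$ and a term $\varphi$, and we have
\begin{equation}
\rho_x\,dV_x=\frac{du}{\pi\nu_0(1+u^2)},\qquad
\varphi=\frac{\re\lambda+u\im\lambda}{\pi y(1+u^2)},\qquad
\lambda=\frac{\eta\Sigma_x'}{\Gamma_x}.
\label{site}
\end{equation}
Here $|\lambda|\le1$ and $\re\lambda=y\,\partial\ln\Gamma_x/\partial y$. By (C)
and Eq.~(\ref{slow}), $p(a_x+\Gamma_xu)=\nu_0w_x+o(1)$ for each $u$. Integrating
over $u$, we obtain
\begin{equation}
\av{\rho_x}_x=w_x+o(1),\qquad
\av{\varphi\rho_x}_x=\frac{w_x\re\lambda}{2\pi y}+o(1).
\end{equation}
Also $\av\varphi_x=o(1)$, because $\av{\varphi^2}_x\le C\min(1,\Gamma_x)$. Now
write $\Var\rho=n^{-1}\sum_x\Cov(\rho,\rho_x)$ and condition the $x$th term on
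all site energies but $V_x$. As $\Var\rho$ is bounded by (A), the result is
\begin{equation}
\Var\rho=\frac1{2\pi}\avv{w_x\,\partial\ln\Gamma_x/\partial y}
+\Cov(\rho,w)+o(1).
\label{cov}
\end{equation}

To see that $\Cov(\rho,w)\to0$, we use an observation behind the proof of the
Harris bound in Ref.~\cite{CCFS}: a sufficiently small uniform change of the
disorder is statistically undetectable. Replace every $V_x$ by $V_x-s\Delta$,
with $0\le s\le\Lambda$. The square root of the joint Gaussian density changes
in $L^2$ norm by at most $s\Delta\sqrt n/2W\to0$. By Cauchy--Schwarz, the mean
of any variable whose second moment is bounded under both laws changes by
$o(1)$. The shift turns $\rho$ into its value $\rho(s)\le C\rho$ at the energy
$\varepsilon_0+s\Delta$. It turns $a_x^0$ into
$a_x(\varepsilon_0+s\Delta+i\Delta)-s\Delta$, and hence $w$ into $w+o(1)$, by
Eq.~(\ref{slow}). Therefore, uniformly in $s$,
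\begin{equation}
\av{(\rho-1)w}=\av{(\rho(s)-1)w}+o(1).
\end{equation}
Average this over $s$. By (A), the mean square of
$\Lambda^{-1}\int_0^\Lambda[\rho(s)-1]\,ds$ converges to
\[
\frac1{2\pi}\int e^{-2y|t|}\,
\frac{\sin^2(\Lambda t/2)}{(\Lambda t/2)^2}\,K(dt),
\]
which tends to $K(\{0\})/2\pi=0$ as $\Lambda\to\infty$. Since $w$ is bounded
and $\av\rho\to1$, we get $\Cov(\rho,w)\to0$.

The first term on the right of Eq.~(\ref{cov}) thus converges to $v(y)$. It is
bounded by $C/y$, so we may integrate over $y$:
\begin{equation}
\avv{w_x\ln(\Gamma_x/\Gamma_x^0)}\to2\pi\int_1^yv(y')\,dy'.
\label{width}
\end{equation}
Finally, Eq.~(\ref{site}) gives
\begin{equation}
\av{\rho_x\ln\rho_x}_x=-\int\frac{p(a_x+\Gamma_xu)}{\pi\nu_0(1+u^2)}
\ln[\pi\nu_0\Gamma_x(1+u^2)]\,du .
\end{equation}
By Eq.~(\ref{slow}) and $|p(V)-p(V')|\le C|V-V'|^{1/2}$, for small $\Gamma_x$
this equals $-w_x(\ln\Gamma_x+C_0)+O(\Gamma_x^{1/2}|\ln\Gamma_x|)$, where $C_0$
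depends only on $\nu_0$. When $\Gamma_x^0$ is bounded away from zero,
$\rho_x\ln\rho_x$ is bounded. Hence
$\av{\rho_x^0\ln\rho_x^0-\rho_x\ln\rho_x}_x
=w_x\ln(\Gamma_x/\Gamma_x^0)+o(1)$. Together with Eq.~(\ref{width}), this
proves Eq.~(\ref{id}).

No scaling law was used in Eq.~(\ref{id}). To extract exponents we assume one.

(D) For $y\ge1$ the left side of Eq.~(\ref{id}) equals
$\kappa\ln y+\Phi(y^{-1/\nu d})$, where $\nu d>1$ and $\Phi$ is continuously
differentiable on $[0,1]$.

The motivation is the multifractal scaling
$\avv{\rho_x^q}\propto L_\eta^{(q-1)(d-D_q)}$ \cite{EM}. Its derivative at
$q=1$ identifies $\kappa$ with $1-D_1/d$, and we regard this identification as
part of the hypothesis. The argument of $\Phi$ is $(L_\eta/L)^{1/\nu}$, the
finite-size variable that Ref.~\cite{KLAA} postulates for the diffusion
coefficient. Differentiating Eq.~(\ref{id}), we find that \emph{under (A), (C)
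and (D), as $y\to\infty$,}
\begin{equation}
2\pi y\,v(y)=\kappa+Ay^{\gamma-1}+o(y^{\gamma-1}),\qquad
A=-\frac{\Phi'(0)}{\nu d}.
\label{two}
\end{equation}
The exponent $\gamma$ has appeared without diagrams or contour integration.
\emph{Under the same assumptions, as $N\to\infty$,}
\begin{equation}
\sigma^2(N)\simeq
\begin{cases}
\kappa N,&\kappa>0,\\[4pt]
\dfrac{2^{2-\gamma}\cos(\pi\gamma/2)}{\pi\gamma(1-\gamma)}\,AN^\gamma,
&\kappa=0,\ A\ne0.
\end{cases}
\label{final}
\end{equation}

To prove Eq.~(\ref{final}) we use Karamata's theorem \cite{Fel}. It states that
if a positive measure $\mu$ on $[0,\infty)$ satisfies
$\int e^{-kt}\mu(dt)\simeq Qk^{-q}$ as $k\to\infty$, with $Q,q>0$, then
$\mu([0,t])\simeq Qt^q/\Gamma_{\!E}(1+q)$ as $t\to0$. Here $\Gamma_{\!E}$ is
Euler's gamma function. Let $(\alpha,B)$ be $(1,\kappa)$ in the first case and
$(\gamma,A)$ in the second; $B>0$ because $v\ge0$. Equations~(\ref{var}) and
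(\ref{two}) give $\int_0^\infty e^{-kt}K(dt)\simeq2^{1-\alpha}Bk^{\alpha-2}$,
and so $K([0,t])\simeq2^{1-\alpha}Bt^{2-\alpha}/\Gamma_{\!E}(3-\alpha)$. This
determines the limiting contribution of $|t|\le\Lambda/N$ to
$N^{-\alpha}\sigma^2(N)$. By a dyadic decomposition, the remaining $t$
contribute $O(\Lambda^{-\alpha}+N^{-\alpha})$. Letting $N\to\infty$ and then
$\Lambda\to\infty$, we obtain
\begin{equation}
\frac{\sigma^2(N)}{N^\alpha}\to
\frac{2^{2-\alpha}B}{\pi\Gamma_{\!E}(2-\alpha)}
\int_0^\infty\frac{1-\cos u}{u^{1+\alpha}}\,du .
\end{equation}
The integral is $\pi/2$ for $\alpha=1$ and
$\Gamma_{\!E}(1-\alpha)\cos(\pi\alpha/2)/\alpha$ for $0<\alpha<1$. This gives
Eq.~(\ref{final}).

The first line of Eq.~(\ref{final}) is the relation conjectured in
Ref.~\cite{BG}. As a check, $H_0=0$ satisfies all four assumptions, with
$\Gamma_x=\eta$ and $\kappa=1$, and returns the Poisson law. The second line is
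Eq.~(\ref{old}), with a coefficient that is universal if $\Phi$ is. For real
hopping, however, Eq.~(\ref{vlow}) shows that (B) forces $\kappa>0$. The
exponent $\gamma$ then survives only in the correction term of
Eq.~(\ref{two}), and only if $\Phi'(0)\ne0$.

We close with what has not been proved. Assumptions (A)--(D) have not been
derived for a lattice model at its mobility edge, whose very existence on
$\mathbb Z^d$ remains open \cite{open}. We have treated neither non-Gaussian
disorder nor the symplectic class, and our proof of Eq.~(\ref{main}) uses
$G_{xr}=G_{rx}$. Equation~(\ref{old}), however, was proposed as a universal law
for all three symmetry classes. In the orthogonal Gaussian model it cannot hold
together with its own premises (A) and (B).

\begin{thebibliography}{99}
\bibitem{AZKS} B. L. Altshuler, I. Kh. Zharekeshev, S. A. Kotochigova, and
B. I. Shklovskii, Sov. Phys. JETP \textbf{67}, 625 (1988).
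\bibitem{KLAA} V. E. Kravtsov, I. V. Lerner, B. L. Altshuler, and
A. G. Aronov, Phys. Rev. Lett. \textbf{72}, 888 (1994); cond-mat/9402026.
\bibitem{AKL} A. G. Aronov, V. E. Kravtsov, and I. V. Lerner,
Phys. Rev. Lett. \textbf{74}, 1174 (1995); cond-mat/9501072.
\bibitem{AM} A. G. Aronov and A. D. Mirlin, Phys. Rev. B \textbf{51}, 6131
(1995); cond-mat/9410118.
\bibitem{KL} V. E. Kravtsov and I. V. Lerner, Phys. Rev. Lett. \textbf{74},
2563 (1995); cond-mat/9501073.
\bibitem{K96} V. E. Kravtsov, cond-mat/9603166.
\bibitem{CKL} J. T. Chalker, V. E. Kravtsov, and I. V. Lerner, JETP Lett.
\textbf{64}, 386 (1996); cond-mat/9609039. This work builds on J. T. Chalker,
I. V. Lerner, and R. A. Smith, Phys. Rev. Lett. \textbf{77}, 554 (1996). The
idea of extracting level correlations from the response of the spectrum to
changes of the potential, which underlies Eq.~(\ref{ibp}), is taken from these
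papers.
\bibitem{BG} E. Bogomolny and O. Giraud, Phys. Rev. Lett. \textbf{106},
044101 (2011); arXiv:1011.3686.
\bibitem{JHKAV} S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler, and
L. Vidmar, arXiv:2506.11675.
\bibitem{Weg} F. Wegner, Z. Phys. B \textbf{44}, 9 (1981).
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, J. Stat. Phys.
\textbf{135}, 201 (2009).
\bibitem{Nua} D. Nualart, \emph{The Malliavin Calculus and Related Topics},
2nd ed. (Springer, Berlin, 2006), Sec.~1.3.
\bibitem{And} P. W. Anderson, Phys. Rev. \textbf{109}, 1492 (1958).
\bibitem{CCFS} J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer,
Phys. Rev. Lett. \textbf{57}, 2999 (1986).
\bibitem{EM} F. Evers and A. D. Mirlin, Rev. Mod. Phys. \textbf{80}, 1355
(2008); arXiv:0707.4378.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971), Sec.~XIII.5.
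\bibitem{open} For the present rigorous status see \emph{Delocalization and
Bulk Universality for Finite-Volume Anderson Models at Weak Disorder},
arXiv:2612.36895.
\end{thebibliography}
\end{document}
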